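\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[toc,page]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Provably Safe Finite-Time Guidance for Fleets with Random Voyages: The Optimal Delay Has Exponent One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a subpolynomial factor, how much time a large cooperating fleet must lose to collision avoidance. The ships occupy a square of side $L$, measured in safe distances, at a fixed and sufficiently small density. Their starts are separated, their waypoints are separated, and the two are paired at random into voyages of length comparable to $L$. Each ship has a bounded heading rate and the constant speed that would take it straight to its waypoint at a common predefined time. We prove that, with probability tending to one, the optimal delay is $L^{1/3+o(1)}$. Specifically, (i) a centrally planned guidance law keeps all ships safe at all times and steers each exactly through its waypoint with delay at most $L^{1/3}\exp(2\sqrt{\log L})$, and (ii) under any safe motion, all but an arbitrarily small fraction of the ships are delayed by more than $L^{1/3}/(\log L)^{10}$. The guarantees previously known to us for assigned waypoints at fixed density allow a delay proportional to $L$.
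\end{abstract}

\section{Introduction}
A marine guidance system has to keep the ship clear of traffic and bring it to its waypoint on time. If traffic has a fixed density and varied courses, a ship on a straight route of length $L$ typically meets a number of conflicts proportional to $L$, and a manoeuvre that resolves one conflict can create others. It is therefore important to know how much punctuality must be given up for safety.

For a single own ship, safety has been proved for reactive laws such as the constant avoidance angle algorithm \cite{wiig}. Singh et al.\ \cite{singh} combine line-of-sight (LOS) guidance, predefined-time heading control and virtual waypoints placed according to the distance at the closest point of approach (DCPA). They give safety and finite-time arrival guarantees for one constant-velocity obstacle. For several obstacles they assume that the most risky one does not change during a manoeuvre, and they test the method on the Imazu problems, which have at most three target ships.

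When all vehicles cooperate, the roundabout policy of Pallottino et al.\ \cite{pallottino} keeps any number of turn-limited vehicles safe. The closest guarantees on arrival time come from multi-robot motion planning. Demaine et al.\ \cite{demaine} move well-separated labelled discs to their goals within a constant multiple of the longest free travel time. For random instances on grids, Guo and Yu \cite{guo} obtain an asymptotic optimality factor between $1$ and $1.5$, depending on the shape of the grid. In a square of side $L$, both bounds allow a delay of order $L$. This leaves open whether congestion must cost a fixed percentage of the voyage time and, if not, what its true cost is.

This work answers the question for fleets with random voyages and a common predefined arrival time, under the assumptions of Section \ref{s:traffic}. At every sufficiently small fixed density, the optimal delay is $L^{1/3+o(1)}$. The upper bound holds for every ship, with constant speed and bounded heading rate. The lower bound holds at every fixed density, even for ships that may stop and turn instantly.

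The exponent has a heuristic explanation. A ship that may lose only $K$ units of time has freedom $K$ in along-track position, $\sqrt{KL}$ in cross-track position, $K/L$ in speed and $\sqrt{K/L}$ in heading. It is thus confined to a set of positions and velocities of volume $K^3/L$. Safe traffic turns out to offer about one usable track per unit of this volume, which gives $K\approx L^{1/3}$.

The proofs draw on several earlier ideas. Collision-free motion with distinct constant velocities at positive density was constructed by Benjamini, Shamov and Weiss \cite{bsw}, and is closely related to non-parallel cylinder packings \cite{kuperberg}. We also need tracks near every requested position and velocity. For this we use the norm form of a quaternion division algebra, whose non-vanishing determinant is familiar from space-time coding \cite{golden}. Ships change tracks through random virtual waypoints, following Valiant's routing principle \cite{valiant}. The lower bound combines the container algorithm of Kleitman and Winston \cite{kw} with C\'ordoba's overlap argument for the planar Kakeya problem \cite{cordoba}.

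Section 2 contains the notation and the problem formulation. Section 3 develops three collision avoidance tools. The guidance law and its guarantee are in Section 4, and the lower bound is in Section 5. Section 6 combines and discusses the results, and Section 7 concludes. All proofs are in the Appendix.

\section{Preliminaries}
The Euclidean norm is $\|\cdot\|$, logarithms are natural, and $|X|$ is the cardinality of a finite set or the area of a planar region. A family of points is \emph{$D$-separated} if its mutual distances are at least $D$. For a unit vector $e$, let
\[
R_e(s,t)=\{x\in\R^2:\ |x\cdot e|\le s,\ |x\cdot e^\perp|\le t\}.
\]
Resolving a vector along $e'$ and $e'^\perp$ gives
\begin{equation}\label{rot}
R_{e'}(s,t)\subset R_e(s+\theta t,\ t+\theta s)\qquad\text{if }\|e-e'\|\le\theta .
\end{equation}
A \emph{track} is an affine function $z(t)=p+tw$ with values in $\R^2$.

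\subsection{Marine Craft Dynamics}
Ship $i\in\{1,\dots,N\}$ starts at $a_i\in[0,L]^2$, has the waypoint $b_i\in[0,L]^2$, and moves in the plane according to
\begin{equation}\label{dyn}
\dot p_i=v_i[\cos\psi_i,\ \sin\psi_i]^\top,\qquad |\dot\psi_i|\le c,\qquad p_i(0)=a_i .
\end{equation}
These are the kinematics and the heading-rate constraint of \cite{singh}, with the heading rate taken as the input. A common arrival time $T$ is predefined, and the constant speed of ship $i$ is $v_i=\|b_i-a_i\|/T$.

We choose units so that the safe distance is $C_s=1$ and $T=L$. The \emph{nominal track} of ship $i$, its velocity and its direction are
\[
\bar p_i(t)=a_i+tw_i,\qquad w_i=(b_i-a_i)/L,\qquad e_i=w_i/v_i .
\]
Since $v_i\le\sqrt2$, every minimum turning radius is at most $\rho=\sqrt2/c$. A full turn takes time $P=2\pi/c$.

\subsection{Traffic Model}\label{s:traffic}
The parameters $c>0$, $D\ge1$ and $\eta\in(0,1]$ are fixed, and $L$ is large.

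\begin{assumption}\label{as1}
The set $\cS$ of starts and the set $\cW$ of waypoints are deterministic $D$-separated subsets of $[0,L]^2$, each with $N\ge\eta(L/D)^2$ points.
\end{assumption}

\begin{assumption}\label{as2}
The voyages $(a_i,b_i)$ form a random bijection between $\cS$ and $\cW$, with $\|b_i-a_i\|\ge\eta L$ for all $i$. For every $k$, any $k$ distinct pairs in $\cS\times\cW$ are all voyages with probability at most $(\eta N)^{-k}$.
\end{assumption}
The first assumption fixes the order of the density. The second excludes nearly stationary ships and spreads the voyages out.

\begin{example}\label{ex1}
Place equal square grids of spacing $D$ in the four corner squares of side $L/3$. Send the $n=N/4$ ships of each corner to the grid in the opposite corner by independent uniformly random bijections. This produces head-on, crossing and overtaking encounters. Since $n(n-1)\cdots(n-k+1)\ge(n/\mathrm e)^k$, both assumptions hold with $\eta=1/11$ for large $L$.
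\end{example}

\subsection{Control Design Objectives}
Let $\delta\ge0$ be a fixed radius of acceptance.

1) \textbf{Collision avoidance}: $\|p_i(t)-p_j(t)\|\ge1$ for all $i\ne j$ and $t\ge0$.

2) \textbf{Waypoint reaching}: every ship satisfies $\|p_i(t)-b_i\|\le\delta$ at some time $t\le T+\Delta$.

The \emph{optimal delay} $\Delta^\star$ is the infimum of the $\Delta$ for which both objectives can be met. The controls may depend on all voyages and initial headings.

\subsection{Auxiliary Results}
By an area comparison, a rectangle $R$ with both sides at least $D$ contains at most $6|R|/D^2$ points of a $D$-separated set. By Assumption \ref{as2} and a union bound, every deterministic $\Pi\subset\cS\times\cW$ satisfies
\begin{equation}\label{tail}
\Pr(\Pi\text{ contains at least }k\text{ voyages})\le\Big(\frac{\mathrm e\,|\Pi|}{k\eta N}\Big)^k,\qquad k=1,2,\dots
\end{equation}
We also use the following standard facts.
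\begin{itemize}
\item \emph{Minkowski's second theorem} \cite{cassels}: the product of the four successive minima of a lattice in $\R^4$ is at most an absolute constant times its covolume.
\item \emph{Hall's theorem}, in this form: if in a finite bipartite graph all left degrees are at least $d>0$ and all right degrees are at most $d$, some matching covers the left side.
\item \emph{The Chernoff and Hoeffding bounds}: a sum $X$ of $n$ independent indicators satisfies $\Pr(X\ge\mathbb EX+t)\le\exp(-t^2/(3d))$ if $\mathbb EX\le d$ and $0<t\le d$, and $\Pr(|X-\mathbb EX|\ge\epsilon n)\le2\exp(-2\epsilon^2n)$.
\end{itemize}
Constants $C$ and $O(\cdot)$ may depend on the fixed parameters unless they are called absolute.

\section{Collision Avoidance}
\subsection{Straight Legs}
Two tracks with relative position $p$ and relative velocity $w\neq0$ have
\begin{equation}\label{dcpa}
\mathrm{DCPA}=|\det(p,w)|/\|w\| .
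\end{equation}
We therefore use a lattice on which the determinant stays away from zero. Identify $\R^2$ with $\mathbb C$ and let $\zeta=\exp(2\pi\mathrm i/3)$. For $h>0$, let $\Lambda_h$ be the set of tracks $p+tw$ with
\[
p=\sqrt h\,(\mu+\sqrt2\,\nu),\qquad w=\mathrm i\sqrt h\,(\mu-\sqrt2\,\nu),\qquad\mu,\nu\in\Z[\zeta].
\]

\begin{lemma}\label{lattice}
(i) Two distinct tracks of $\Lambda_h$ with speeds at most $2$ are at distance at least $h/4$ at all times.

(ii) Let $F$ be a rectangle centred at the origin, $\beta>0$ and $\tau=|t_1-t_0|>0$, with $\beta|F|\ge h\tau$. For any $q_0,q_1\in\R^2$, the number of $z\in\Lambda_h$ with $z(t_0)\in q_0+F$ and $z(t_1)\in q_1+\beta F$ is
\[
\Big(1+O\Big(\sqrt{h\tau/(\beta|F|)}\Big)\Big)\frac{\beta^2|F|^2}{6h^2\tau^2},
\]
with an absolute implied constant.
\end{lemma}
Only the area of $F$ matters in (ii). Along-track error, which costs much time, can therefore be exchanged for cross-track error, which costs little.

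\subsection{Switching between Legs}
The next result is a variant of the constant-stretch theorem of \cite{demaine} with a bounded number of pieces. Its proof uses row and column moves with side lanes, as in \cite{guo}.

\begin{lemma}\label{shuffle}
Let $(x_i)$ and $(y_i)$ be finite $64$-separated families with $\|x_i-y_i\|\le r$, where $r\ge64$. There are simultaneous motions from $x_i$ to $y_i$ with speeds at most $1$, duration at most $5r$ and mutual distances at least $1$, each consisting of at most $14$ pieces of constant velocity.
\end{lemma}

\subsection{Heading Control}
A ship obeying \eqref{dyn} cannot stop, but the centre of its turning circle can. This device is taken from \cite{pallottino}.

\begin{lemma}\label{track}
Let $y$ be a continuous path with finitely many pieces of constant velocity and speed at most $v_i$, which starts at $a_i$ and stays at $b_i$ from time $t^\star$ on. Suppose that after at most $15$ consecutive pieces it always rests for a time at least $15P$. For any initial heading, there is a control with $\dot\psi_i\in\{0,-c\}$ such that $\|p_i(t)-y(t)\|\le100\rho$ for all $t\ge0$, and $p_i(t)=b_i$ for some $t\le t^\star+16P$.
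\end{lemma}

\section{Safe Waypoint Reaching}
\subsection{Guidance Law}\label{s:law}
In this subsection, lengths and times are divided by $1+200\rho$, and we keep the same letters for the rescaled quantities. Speeds and Assumptions \ref{as1} and \ref{as2} are unchanged. By Lemma \ref{track}, safety follows if the reference paths are $1$-separated in these units. Set
\[
J=\lceil\sqrt{\log L}\,\rceil,\qquad Q=L^{1/(6J)},
\]
and, for $0\le j\le J$,
\[
\tau_j=LQ^{-3j},\qquad h_j=256(2-j/J),\qquad F_j(e)=R_e\big(Q^2\tau_j^{1/3},\ Q^{-1}\tau_j^{2/3}\big).
\]

A \emph{schedule} divides $[0,L]$ into intervals called \emph{legs}, common to all ships. Each leg has a level $k$, and on it the ships are assigned distinct tracks of $\Lambda_{h_k}$. The endpoints of the legs are \emph{junctions}. The \emph{jump} of a ship at a junction is the difference between its positions on the two sides, where its position before $0$ is $a_i$ and after $L$ is $b_i$. The law repeatedly replaces each jump by three smaller ones.

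\textbf{Step 0.} There is one leg, of level $0$. Assign to the ships distinct tracks $z\in\Lambda_{h_0}$ with
\begin{equation}\label{adm0}
z(0)\in a_i+F_0(e_i),\qquad z(L)\in b_i+F_0(e_i).
\end{equation}

\textbf{Step $j$}, for $j=1,\dots,J$. Consider the intervals $[0,2\tau_j]$, $[L-2\tau_j,L]$, and $[t-\tau_j,t+\tau_j]$ for each interior junction $t$. Treat each interval as follows.
\begin{enumerate}
\item[(1)] Split it at its midpoint $s$ into two new legs of level $j$. Denote by $t_o$ the end of a new leg other than $s$.
\item[(2)] The \emph{guide} $y_i$ of ship $i$ on a new leg is its nominal track if $t_o\in\{0,L\}$. Otherwise it is the track that the ship previously had there.
\item[(3)] Independently for each ship, choose a virtual waypoint $m_i$ by adding a uniformly random vector of $Q^3F_j(e_i)$ to the position at time $s$ of its guide on the left leg.
\item[(4)] On each new leg, assign to the ships distinct tracks $z\in\Lambda_{h_j}$ with
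\begin{equation}\label{adm}
z(t_o)\in y_i(t_o)+F_j(e_i),\qquad z(s)\in m_i+F_j(e_i).
\end{equation}
If this is impossible, draw the virtual waypoints again.
\end{enumerate}
The rest of the schedule is unchanged.

\textbf{Execution.} The references run through the legs in order. On each leg, their common clock is slowed just enough for the speed of every reference $i$ to be at most $v_i$. At each junction the clock stops, the jumps are performed by Lemma \ref{shuffle} with $r=L^{1/3}$ and all speeds multiplied by $\eta$, and the references rest for a time $15P$. The ships follow the references by Lemma \ref{track}.

\subsection{Safety and Arrival Guarantee}
We return to the units of Section 2.

\begin{theorem}\label{upper}
There is an absolute constant $C_0$ with the following property. Consider the fleet \eqref{dyn} under Assumptions \ref{as1} and \ref{as2}, with $D\ge C_0(1+\rho)/\eta$ and $L$ sufficiently large in terms of $c,D,\eta$. With probability at least $1-1/L$ over the voyages, the construction of Section \ref{s:law} can be completed and, for all initial headings:

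(i) $\|p_i(t)-p_j(t)\|\ge1$ for all $i\ne j$ and $t\ge0$;

(ii) every ship satisfies $p_i(t)=b_i$ for some $t\le T+L^{1/3}\exp(2\sqrt{\log L})$.
\end{theorem}

\begin{remark}
The lattices become denser by a factor of only $1+O(1/J)$ per step. A fixed factor per step would force the traffic density to vanish as $L\to\infty$. The random virtual waypoints make the smaller factor sufficient.
\end{remark}

\section{Unavoidable Delay}
The lower bound rests on the fact that every safe family of tracks is approximated by a member of a short list, fixed before the voyages are drawn.

\begin{lemma}\label{container}
Let $\omega$ be a compact time interval, let $L$ be large and let $1\le G\le L$. There is a collection $\mathcal Z_\omega$ of at most $\exp(CL^2(\log L)^2/G)$ sets, each of at most $CL^2\log L$ tracks, with $C$ absolute and with the following property. Suppose that a family of tracks stays in $[-L,2L]^2$ and is $\frac34$-separated throughout $\omega$. Then there is $Z\in\mathcal Z_\omega$ such that each track of the family stays within $2G$ of a single track of $Z$ throughout $\omega$.
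\end{lemma}

We show that such a list can serve only a small fraction of the possible voyages on time. This gives the following result.

\begin{theorem}\label{lower}
Suppose that Assumptions \ref{as1} and \ref{as2} hold. Fix $\alpha\in(0,1]$ and let $K=L^{1/3}/(\log L)^{10}$, with $L$ sufficiently large in terms of $D,\eta,\alpha$. With probability at least $1-\exp(-N)$, the voyages have the following property. For any Lipschitz paths with $p_i(0)=a_i$ and $\|\dot p_i\|\le v_i$ that are $1$-separated during $[0,T/2]$, fewer than $\alpha N$ ships come within distance $K$ of their waypoints by time $T+K$.
\end{theorem}

\begin{remark}
Theorem \ref{lower} places no restriction on the heading rate, the number of manoeuvres or the information available to the planner. It applies to every guidance law for \eqref{dyn}.
\end{remark}

\section{Result and Discussion}
\subsection{The Optimal Delay}
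Since $\delta\le K$ for large $L$, the two theorems give the main result.

\begin{corollary}
Under the hypotheses of Theorem \ref{upper}, with probability tending to one as $L\to\infty$,
\[
\frac{L^{1/3}}{(\log L)^{10}}\ \le\ \Delta^\star\ \le\ L^{1/3}\exp\big(2\sqrt{\log L}\big).
\]
In physical units, the relative delay is $\Delta^\star/T=(C_s/L)^{2/3+o(1)}$.
\end{corollary}
In Example \ref{ex1} with $D$ large and fixed, the unavoidable relative delay is thus $N^{-1/3+o(1)}$. Because speeds are constant, Theorem \ref{upper} also bounds the distance that every ship sails before arrival by $1+L^{-2/3+o(1)}$ times its LOS distance.

\subsection{Comparative Analysis}
Theorem \ref{upper} treats order $L^2$ ships with no hypothesis on the sequence of encounters, whereas \cite{singh} treats one own ship and restricts how its targets interact. The targets in \cite{singh} do not cooperate, however, and here all ships do.

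Relative to \cite{demaine,guo}, the guaranteed delay falls from order $L$ to $L^{1/3+o(1)}$. It is measured against each ship's own free sailing time, and its exponent is optimal. Those works use a common speed bound and allow higher densities, and \cite{demaine} allows arbitrary assignments. Small additive losses in total path length are known when robots may exchange goals \cite{solovey}, which ships with assigned waypoints cannot do.

The present results are asymptotic, and the constants are far from operational values. The law is centralised, sheds surplus speed by circling, and does not encode the passing rules of the collision regulations. Assumption \ref{as2} makes the speeds $v_i$ vary across the fleet, so fleets with one common speed are not covered.

\section{Conclusion}
For cooperating ships with random voyages, a common predefined arrival time and a small fixed density, the optimal delay due to collision avoidance is $L^{1/3+o(1)}$. Lattice tracks joined through random virtual waypoints attain this delay under constant-speed and heading-rate constraints, and no safe motion achieves a smaller exponent. The remaining subpolynomial gap, the case of a common speed and decentralised implementation are open.

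\begin{appendices}
\section{Proofs}
\subsection{Proof of Lemma \ref{lattice}}
We have $\det(p,w)=\operatorname{Im}(\bar pw)=h(|\mu|^2-2|\nu|^2)$. The integer $|m+n\zeta|^2=m^2-mn+n^2$ is even only if $m$ and $n$ are both even. Hence a nonzero norm contains the prime $2$ to an even power, and $|\mu|^2=2|\nu|^2$ forces $\mu=\nu=0$. Thus $|\det(p,w)|\ge h$ for every nonzero lattice vector.

(i) The difference of the two tracks is a nonzero lattice vector with $0<\|w\|\le4$. Apply \eqref{dcpa}.

(ii) The lattice $\Z[\zeta]^2$ has covolume $3/4$, and $(\mu,\nu)\mapsto(p,w)$ has real determinant $8h^2$. So $\Lambda_h$ has covolume $6h^2$. Choose a matrix $M$ of determinant one that maps $F$ to a square, and consider
\[
z\mapsto(x,y)=\big(\beta^{1/2}Mz(t_0),\ \beta^{-1/2}Mz(t_1)\big).
\]
The region to be counted becomes a cube of side $\sqrt{\beta|F|}$. The image lattice has covolume $6h^2\tau^2$, and its nonzero vectors satisfy
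\[
\|x\|^2+\|y\|^2\ge2|\det(x,y)|=2\tau|\det(p,w)|\ge2h\tau .
\]
By Minkowski's second theorem, all four successive minima are $O(\sqrt{h\tau})$. The Voronoi cells therefore have diameter $O(\sqrt{h\tau})$. The union of the cells of the points counted lies between two cubes of side $\sqrt{\beta|F|}\pm O(\sqrt{h\tau})$, the smaller one possibly empty. Comparing volumes gives the claim. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{shuffle}}
Let $x_i'$ and $y_i'$ be nearest points of $4\Z^2$ to $x_i$ and $y_i$. The first piece goes from $x_i$ to $x_i'$ and the last from $y_i'$ to $y_i$, each in time $3$. Distances stay at least $58$ on these pieces, and $\|x_i'-y_i'\|\le r+6$.

We give each ship in turn a grid column within distance $r$ of $x_i'$, so that ships with the same initial row or the same final row receive different columns. There are at least $r/2-1$ choices. Ship $j$ can compete with ship $i$ only if their initial abscissae differ by at most $2r$, and then their final abscissae differ by at most $5r$. So at most $4r/58+10r/58<r/2-1$ choices are excluded, and the assignment succeeds.

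The ships now make three rounds: along their initial rows to their columns, along the columns to their final rows, and along these rows to $y_i'$. Before and after each round they occupy distinct grid points. In a horizontal round, ships going right step up by $1$ and ships going left step down by $1$, all at the same time. Each then runs to its destination abscissa, steps back into its row and waits. All motion has unit speed, and ships already in place wait. The vertical round is analogous.

Ships of different rows are at least $2$ apart. Within a row, two ships that are not running have abscissae at least $4$ apart, and so do two ships running in the same lane. A ship stepping back from a lane left it at most one time unit ago, so it is at least $3$ from the ships still running in that lane. In every other case the ordinates differ by at least $1$.

Each round has at most four pieces, which gives $14$ in total. The duration is at most $6+(r+2)+(r+8)+(2r+8)\le5r$. \hfill$\blacksquare$

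\subsection{Proof of Lemma \ref{track}}
Let $\rho_i=v_i/c$ and $q=p_i+\rho_i[\sin\psi_i,\ -\cos\psi_i]^\top$. Then $\dot q=0$ when $\dot\psi_i=-c$, and $\dot q=\dot p_i$ when $\dot\psi_i=0$. Put $o=q(0)-a_i$, so that $\|o\|=\rho_i$. We keep $q(t)=y(\vartheta(t))+o$ with a lag $t-\vartheta(t)\ge0$.

For a moving piece of $y$, the ship turns until it has the direction of the piece and then sails straight. If the piece is slower than $v_i$, the ship makes one full turn whenever the lag is zero. For a resting piece, the ship turns until the end time of that piece, unless this time has already passed.

Each piece increases the bound on the lag by at most $P$, and a rest at least as long as the lag resets it to zero. The lag is therefore at most $15P$, and
\[
\|p_i-y\|\le2\rho_i+15Pv_i=(2+30\pi)\rho_i\le100\rho .
\]
By time $t^\star+15P$ we have $q=b_i+o$. From then on the ship stays on its turning circle, which passes through $b_i$. \hfill$\blacksquare$

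\subsection{Proof of Theorem \ref{upper}}
We use the rescaled units of Section \ref{s:law}, in which $D\ge C_0/(200\eta)$. Note that $Q=L^{o(1)}$, that $Q$ exceeds every fixed power of $\log L$ for large $L$, and that $\tau_j\ge\tau_J=\sqrt L$. Moreover,
\begin{equation}\label{nest}
|F_j|=4Q\tau_j,\qquad F_{j-1}(e)\subset Q^2F_j(e),\qquad F_{j-1}(e)/\tau_{j-1}\subset F_j(e)/\tau_j .
\end{equation}
Put $d_j=|F_j|^2/(6h_j^2\tau_j^2)=16Q^2/(6h_j^2)$. Since $h_{j-1}/h_j\ge1+1/(2J)$,
\begin{equation}\label{grow}
d_j\ge(1+1/J)\,d_{j-1}.
\end{equation}

\emph{(a) The nominal tracks are spread out.} Let $0\le j\le J$, and let $(t_o,s)$ be $(0,\tau_j)$ or $(L,L-\tau_j)$. Put $\beta=1$ if $j=0$ and $\beta=Q^3$ otherwise. Take $z\in\Lambda_{h_j}$ with $z(t_o)\in[-L,2L]^2$ and $0<\|\dot z\|\le2$, and put $e=\dot z/\|\dot z\|$. Let $\Pi$ be the set of pairs $(a,b)\in\cS\times\cW$ whose nominal track $\bar p$ satisfies
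\begin{equation}\label{box}
\bar p(t_o)\in z(t_o)+2F_j(e),\qquad\bar p(s)\in z(s)+2\beta F_j(e).
\end{equation}
The endpoint $\bar p(t_o)$ lies in a rectangle of area $16Q\tau_j$. Given it, the other endpoint of the pair lies in a rectangle of area $16\beta^2Q\tau_j(L/\tau_j)^2$. Hence $|\Pi|\le96^2\beta^2Q^2L^2/D^4$.

Apply \eqref{tail} with $k=\lceil\beta^2d_0/2\rceil$. The base of the power is at most an absolute constant times $(\eta D)^{-2}$. We choose $C_0$ so that this is at most $1/\mathrm e$ and $D\ge64$. By Lemma \ref{lattice}(ii), there are only $L^{O(1)}$ choices of $j,t_o,z$. So, with probability at least $1-L^{O(1)}\exp(-d_0/2)\ge1-1/L$, every such $\Pi$ contains at most $\beta^2d_0/2$ voyages. We fix voyages with this property.

\emph{(b) Induction hypothesis.} We show that Step $j$ can be completed, and that afterwards:
\begin{enumerate}
\item[(H1)] on a leg of level $k$, the track $z$ of ship $i$ satisfies $\dot z-w_i\in2Q^3F_k(e_i)/\tau_k$;
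\item[(H2)] every jump of ship $i$ lies in $2F_j(e_i)$.
\end{enumerate}
A leg of level $k$ is created with length $\tau_k$ and loses at most $4\tau_l$ at each later Step $l$. Its length therefore stays in $[\tau_k/2,\tau_k]$. Consequently the intervals used in one step are disjoint, each new leg lies in one old leg, and there are $2\cdot3^j$ junctions after Step $j$.

Suppose that a track $z$ satisfies (H1) with $k=j$. Its velocity differs from $w_i$ by at most $2Q^5\tau_j^{-2/3}$ along $e_i$ and $2Q^2\tau_j^{-1/3}$ across it. Both quantities tend to zero, and $v_i\ge\eta$. Thus
\begin{equation}\label{speed}
0<\|\dot z\|\le v_i\big(1+CQ^5\tau_j^{-2/3}\big)\le2,
\end{equation}
and $e=\dot z/\|\dot z\|$ satisfies $\|e-e_i\|\le CQ^2\tau_j^{-1/3}$. By \eqref{rot},
\begin{equation}\label{align}
F_j(e_i)\subset(1+C/Q)F_j(e).
\end{equation}

\emph{(c) Step 0.} Condition \eqref{adm0} implies (H1) and (H2). By Lemma \ref{lattice}(ii), each ship has $(1+O(Q^{-1/2}))d_0$ tracks satisfying it. If $z$ satisfies \eqref{adm0} for ship $i$, then \eqref{align} shows that $\bar p_i$ satisfies \eqref{box}. By (a), each track is eligible for at most $d_0/2$ ships. Hall's theorem gives the assignment.

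\emph{(d) Step $j\ge1$.} By (H1) and \eqref{nest}, every guide satisfies
\[
\tau_j(\dot y_i-w_i)\in2F_{j-1}(e_i)\subset2Q^2F_j(e_i).
\]
At the midpoint $s$, the two guides of a ship differ by an element of $4Q^2F_j(e_i)$. At an interior junction this follows from (H2). At either end of $[0,L]$ it follows from (H2) together with the preceding display. Hence, on both new legs and for every possible $m_i$, condition \eqref{adm} implies
\begin{equation}\label{near}
z(t_o)-y_i(t_o)\in F_j(e_i),\qquad z(s)-y_i(s)\in(Q^3+4Q^2+1)F_j(e_i).
\end{equation}
In turn, \eqref{near} gives $\tau_j(\dot z-w_i)\in(Q^3+6Q^2+2)F_j(e_i)$, and so (H1). The new jumps lie in $F_j(e_i)$ at $t_o$ and in $2F_j(e_i)$ at $s$, which is (H2). It remains to find distinct tracks.

Fix a new leg. By Lemma \ref{lattice}(ii), whatever $m_i$ is, the number of tracks satisfying \eqref{adm} for ship $i$ is
\begin{equation}\label{left}
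(1+O(Q^{-1/2}))\,d_j\ge\big(1-\tfrac1{4J}\big)d_j .
\end{equation}
Now fix a track $z\in\Lambda_{h_j}$ that satisfies \eqref{near} for some ship, and let $e$ be its direction. By Lemma \ref{lattice}(ii), there are $O(NQ^8)$ such tracks. By \eqref{align}, every ship satisfying \eqref{near} with $z$ has
\[
y_i(t_o)\in z(t_o)+F,\qquad y_i(s)\in z(s)+Q^3F,\qquad F=(1+C/Q)F_j(e).
\]
If the guides are nominal, (a) shows that there are at most $Q^6d_0/2$ such ships. Otherwise the guides are distinct tracks of one lattice $\Lambda_{h_k}$ with $k<j$, and Lemma \ref{lattice}(ii) applies. In both cases the number of such ships is at most $(1+O(Q^{-1/2}))Q^6d_{j-1}$.

Each of them satisfies \eqref{adm} with probability at most $|F_j|/|Q^3F_j|=Q^{-6}$, independently of the others. By \eqref{grow}, the expected number of ships for which $z$ is eligible is at most $(1-\frac1{2J})d_j$. By the Chernoff bound, this number exceeds $(1-\frac1{4J})d_j$ with probability at most $\exp(-d_j/(48J^2))$, which is smaller than every fixed negative power of $L$. A union bound over the tracks and the new legs shows that, with probability $1-o(1)$ over the virtual waypoints, no track exceeds this number. Together with \eqref{left}, Hall's theorem completes Step $j$.

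\emph{(e) Safety.} By Lemma \ref{lattice}(i) and \eqref{speed}, the references are $64$-separated on every leg. A common change of clock preserves this. The starts and the waypoints are also $64$-separated. After Step $J$, every jump has length at most $2Q^2L^{1/6}+2L^{1/3}/Q\le L^{1/3}$. So Lemma \ref{shuffle} applies at each junction, and the references are $1$-separated at all times. Between two rests of length $15P$ there are at most $15$ pieces. Lemma \ref{track} now gives (i).

\emph{(f) Delay.} By \eqref{speed}, slowing the clock on a leg of level $k$ costs at most $CQ^5\tau_k^{1/3}\le CQ^5L^{1/3}$. Each junction costs at most $5L^{1/3}/\eta+15P$, and Lemma \ref{track} adds $16P$. The delay is therefore at most
\[
C\,3^JQ^5L^{1/3}\le CL^{1/3}\exp\big((\log3+\tfrac56)\sqrt{\log L}\,\big).
\]
Since $\log3+\frac56<2$, the constant and the return to the original units are absorbed for large $L$. This proves (ii). \hfill$\blacksquare$

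\subsection{Proof of Lemma \ref{container}}
Let $V$ be the set of tracks whose positions at both ends of $\omega$ lie in $\frac1{10}\Z^2\cap[-2L,3L]^2$. Then $|V|\le L^5$. Two members of $V$, possibly equal, \emph{conflict} if they come within $\frac12$ during $\omega$. They form a \emph{fast} pair if their relative displacement over $\omega$ exceeds $G$. A fast pair is within distance $\frac12$ for a fraction at most $1/G$ of $\omega$. Cover $[-2L,3L]^2$ by $M\le256L^2$ disjoint half-open squares of side $\frac13$, and put $\epsilon=G/(16M)$.

Given a family as in the statement, round its endpoints to the grid. Each track moves by less than $0.08$, so we obtain a set $I\subset V$ in which no two distinct members conflict. Start with $A=V$ and $\Phi=Z=\emptyset$. Repeat the following until $A$ is empty, making all choices by a fixed rule that depends only on $A$.

\emph{Case 1: some $z\in A$ conflicts with at least $\epsilon|A|$ members of $A$.} Choose such a $z$. If $z\notin I$, delete $z$ from $A$. If $z\in I$, add $z$ to $\Phi$ and to $Z$, and delete from $A$ all tracks that conflict with $z$. No other member of $I$ is deleted.

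\emph{Case 2: there is no such $z$.} There are at most $\epsilon|A|^2$ ordered conflicting pairs in $A$. Tracks in the same square are within $\frac12$ of each other. By averaging over time, there is an instant at which at most $\epsilon|A|^2/G=|A|^2/(16M)$ ordered fast pairs share a square.

Consider a square that contains $n\ge1$ tracks and $f$ ordered fast pairs at that instant. Choose in it a track that forms a fast pair with at most $f/n$ of these tracks. Add the chosen track to $Z$, and delete from $A$ all tracks of the square that do not form a fast pair with it. Do this in every occupied square. The squares with $n\le|A|/(4M)$ retain at most $|A|/4$ tracks in total. The others retain at most $(4M/|A|)\sum f\le|A|/4$. So $|A|$ is at least halved. Each deleted track stays within $G+\frac12$ of the chosen track of its square throughout $\omega$.

At the end, every member of $I$ is within $G+\frac12$ of a track of $Z$, so every original track is within $2G$ of one. Case 2 occurs $O(\log L)$ times. Each addition to $\Phi$ multiplies $|A|$ by at most $1-\epsilon$, so
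\[
|\Phi|\le1+\epsilon^{-1}\log|V|\le CL^2\log L/G .
\]
Hence $|Z|\le CL^2\log L$. Finally, $\Phi$ determines the whole run, because a track chosen in Case 1 belongs to $I$ exactly when it belongs to the final $\Phi$. The number of possible outputs $Z$ is therefore at most $(|V|+1)^{CL^2\log L/G}$. Let $\mathcal Z_\omega$ be the collection of these outputs. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{lower}}
Set
\[
\ell=\Big\lfloor\tfrac1{200}\sqrt{L/K}\Big\rfloor,\qquad G=(\log L)^4,\qquad u=4G/\ell .
\]
For large $L$,
\begin{equation}\label{scales}
G\le K\le\ell,\qquad K\ell^2\le L\le CK\ell^2,\qquad K/\ell\le C(\log L)^{-15}.
\end{equation}
Suppose that there are paths as in the statement for which at least $\alpha N$ ships come within $K$ of their waypoints by time $L+K$. Call these ships \emph{punctual}. We show that at least half of their voyages lie in a small subset of $\cS\times\cW$ that belongs to a short deterministic list.

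\emph{(a) Punctual ships sail almost straight.} Define the along-track loss
\[
g_i(t)=v_it-e_i\cdot(p_i(t)-a_i).
\]
It is nondecreasing and $g_i(0)=0$. When a punctual ship first comes within $K$ of $b_i$, we have $t\ge L-K/\eta\ge L/2$ and $g_i(t)\le v_iK+K$. Hence $g_i(L/2)\le3K$. The speed bound gives $\|\dot p_i-w_i\|^2\le2v_i\dot g_i\le3\dot g_i$. For $t<t'$, the vector $\xi=p_i(t')-p_i(t)-(t'-t)w_i$ therefore satisfies, by the Cauchy--Schwarz inequality,
\begin{equation}\label{straight}
|e_i\cdot\xi|=g_i(t')-g_i(t),\qquad\|\xi\|^2\le3(t'-t)\big(g_i(t')-g_i(t)\big).
\end{equation}

The interval $[0,L/2]$ contains at least $L/(3\ell^2)$ consecutive blocks of length $\ell^2$, starting at time $0$. For each punctual ship, $g_i$ increases by at most $18K\ell^2/L\le1/2000$ on at least half of them. So there is one block $[t_0,t_0+\ell^2]$ on which this bound holds for at least $\alpha N/2$ punctual ships. Call them \emph{steady}.

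Divide this block into $\ell$ windows $\omega=[t_\omega,t_\omega+\ell]$. A steady ship is \emph{calm} in a window if $g_i$ increases there by at most $1/(1000\ell)$. Each steady ship is calm in at least half of the windows. By \eqref{straight}, a ship calm in $\omega$ stays within $\frac1{10}$ of the track
\begin{equation}\label{local}
p_i(t_\omega)+(t-t_\omega)w_i,\qquad t\in\omega .
\end{equation}
These tracks are thus $\frac34$-separated, and by \eqref{straight} they stay in $[-L,2L]^2$. Lemma \ref{container} gives $Z_\omega\in\mathcal Z_\omega$ such that each track \eqref{local} stays within $2G$ of some $z\in Z_\omega$. In particular, $\|\dot z-w_i\|\le u$.

\emph{(b) Candidates.} Consider a pair $(a,b)\in\cS\times\cW$ with $\|b-a\|\ge\eta L$. Let $\bar p$, $w$ and $e$ be its nominal track, velocity and direction. A \emph{candidate} for this pair is a triple $\gamma=(a,b,x)$ with $x\in\Z^2$ and
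\begin{equation}\label{cand}
x-\bar p(t_0)\in R_e\big(4K,3\sqrt{KL}\big).
\end{equation}
There are at most $L^7$ candidates in all. Write $x_\gamma(t)=x+(t-t_0)w$. We say that $\gamma$ \emph{fits} $z\in Z_\omega$ if
\begin{equation}\label{fit}
z(t_\omega)-x_\gamma(t_\omega)\in R_e(3G,2\ell),\qquad\|\dot z-w\|\le u,
\end{equation}
and that it fits $\omega$ if it fits some $z\in Z_\omega$.

For a steady ship, let $x$ be an integer point nearest to $p_i(t_0)$. By \eqref{straight} on $[0,t_0]$, this defines a candidate $\gamma$. By \eqref{straight} on $[t_0,t_\omega]$, we have $p_i(t_\omega)-x_\gamma(t_\omega)\in R_{e_i}(2,\ell)$. So $\gamma$ fits every window in which the ship is calm, and hence at least half of all windows.

\emph{(c) Few pairs have a candidate that fits often.} Let $\Pi^\star$ be the set of pairs having a candidate that fits at least $\ell/4$ windows, and let $n=|\Pi^\star|$. We claim that
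\begin{equation}\label{few}
n\le C_1L^4/\log L,
\end{equation}
where $C_1$ depends only on the fixed parameters. Select one such candidate for each pair. In each window that it fits, select one track that it fits. Let $X$ be the number of triples $(\gamma,\gamma',\omega)$, with $\gamma=\gamma'$ allowed, in which two selected candidates have the same selected track in $\omega$. There are at most $C\ell L^2\log L$ pairs $(\omega,z)$ with $z\in Z_\omega$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{Xlow}
X\ge\frac{n^2\ell}{CL^2\log L}.
\end{equation}

For an upper bound, fix $\gamma$ and consider the $\gamma'$ that share a track with it in some window. Primes denote their data. We have $\|w-w'\|\le2u$, and so $\|e-e'\|\le CG/\ell$. Sort these $\gamma'$ into $O(\log L)$ classes according to the least number $\sigma$ of the form $2^kG/\ell^2$, $k\ge0$, with $|e\cdot(w'-w)|\le\sigma$. Note that $\sigma\le4u$.

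By \eqref{fit} and \eqref{rot}, in every shared window
\begin{equation}\label{share}
x_{\gamma'}(t_\omega)-x_\gamma(t_\omega)\in C\,R_e(G,\ell).
\end{equation}
If $k\ge1$, the $e$-coordinate of this difference changes monotonically, by at least $\sigma\ell/2$ from one window to the next. Since $\sigma\ell\le16G$, at most $CG/(\sigma\ell)$ windows are shared. This also holds for $k=0$, because then $G/(\sigma\ell)=\ell$.

Next we count the pairs $(a',b')$ in class $\sigma$. Transport \eqref{share} back to $t_0$, over a time at most $\ell^2$, and apply \eqref{cand} to both candidates. With \eqref{rot} and \eqref{scales}, this yields
\begin{equation}\label{nom}
\bar p'(t_0)-\bar p(t_0)\in C\,R_e(GK+\sigma\ell^2,\ K\ell).
\end{equation}
Now $b'-b=\bar p'(t_0)-\bar p(t_0)+(L-t_0)(w'-w)$, and $GK\le\sigma L$. Hence
\[
b'-b\in C\,R_e(\sigma L,\ GK\ell),
\]
which leaves at most $C\sigma LGK\ell$ choices of $b'$. Also $\bar p'(t_0)=(1-t_0/L)a'+(t_0/L)b'$ with $t_0\le L/2$. Given $b'$, \eqref{nom} therefore confines $a'$ to a translate of $C\,R_e(G\ell,K\ell)$, which leaves at most $CGK\ell^2$ choices. The class contributes at most
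\[
C\cdot\sigma LGK\ell\cdot GK\ell^2\cdot\frac{G}{\sigma\ell}=CG^3K^2\ell^2L\le CG^3KL^2
\]
triples. Summing over the classes and over $\gamma$ gives $X\le CnG^3KL^2\log L$. Comparing with \eqref{Xlow},
\[
n\le CG^3(\log L)^2L^4K/\ell .
\]
Since $G^3(\log L)^2=(\log L)^{14}$, the claim \eqref{few} follows from \eqref{scales}.

\emph{(d) A short description.} The set $\Pi^\star$ depends on all $\ell$ sets $Z_\omega$, which is too much information for a union bound. Sample $m=\lceil250\log L\rceil$ windows independently and uniformly. For a given candidate, the fraction of sampled windows that it fits differs by more than $\frac18$ from the fraction of all windows that it fits with probability at most $2\exp(-m/32)<L^{-7}$, by Hoeffding's bound. So there is a list $\omega_1,\dots,\omega_m$ for which the difference is at most $\frac18$ for all candidates.

Let $\Pi$ be the set of pairs having a candidate that fits at least $3m/8$ entries of this list. By (b), $\Pi$ contains the voyages of all steady ships. Also $\Pi\subset\Pi^\star$, so $|\Pi|\le C_1L^4/\log L$. The set $\Pi$ is determined by $t_0$, the list of windows and the sets $Z_{\omega_1},\dots,Z_{\omega_m}$.

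Let $\mathcal P$ consist of all sets of size at most $C_1L^4/\log L$ that are obtained by this rule from some block, some list of $m$ windows in it and some members of the corresponding collections $\mathcal Z_\omega$. The family $\mathcal P$ does not depend on the voyages. By Lemma \ref{container},
\[
\log|\mathcal P|\le(m+1)\log L+CmL^2(\log L)^2/G\le CL^2/\log L\le N .
\]

\emph{(e) Union bound.} We have shown that $\alpha N$ punctual ships can exist only if some $\Pi\in\mathcal P$ contains at least $\alpha N/2$ voyages. For a fixed $\Pi\in\mathcal P$, inequality \eqref{tail} and Assumption \ref{as1} bound the probability of this by $(C/\log L)^{\alpha N/2}\le\exp(-2N)$. Summing over $\mathcal P$ gives probability at most $\exp(-N)$. \hfill$\blacksquare$
\end{appendices}

\end{document}
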